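\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.80in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\noindent{\bf\large Rate functions for large deviations at speed $\log n$ under the weak law of large numbers}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}~~Let $0<p<2$, let $S_n$ be the sum of $n$ independent copies of a random variable $X$ in a separable Banach space $\BB$, and suppose that $S_n/n^{1/p}\to 0$ in probability. Li and Miao found the polynomial order of $\PP(\|S_n\|>sn^{1/p})$. We ask which functions can be the rate function of the vectors $S_n/n^{1/p}$ at speed $\log n$, the large deviation principle being taken in the extended sense of Borovkov and Mogul'skii. For $p\le 1$ they are exactly the lower semicontinuous subadditive functions $H\ge0$ that vanish at the origin and are constant on open rays. The same is true for $1<p<2$ among laws with $\PP(\|X\|>t)=o(t^{-p}(\log t)^{1-p})$. For $1<p<2$ and $\BB=\RR^d$, with no further tail condition, they are exactly the infimal convolutions of such an $H$ with the Legendre transform of
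\[
\theta\mapsto\int\big(\ip{\theta}{u}^{-}\big)^p\,\sigma(du),
\]
where $\sigma$ is a finite measure on the unit vectors at which $H$ vanishes. If $\{H=0\}$ contains no line and $\sigma\ne0$, the principle forces $X$ to be regularly varying, with tail asymptotic to a multiple of $t^{-p}(\log t)^{1-p}$. When $\|X\|$ has a moment of order greater than $p$, we also give, in every $\BB$, a necessary and sufficient condition for the principle to hold and a formula for its rate function.

\vskip 0.3cm

\noindent{\bf Keywords}~~Weak law of large numbers $\cdot$ Extended large deviation principle $\cdot$ Heavy tails $\cdot$ Subadditive functions $\cdot$ Regular variation

\vskip 0.3cm

\noindent{\bf Mathematics Subject Classification (2020)}~~Primary 60F10 $\cdot$ Secondary 60B12 $\cdot$ 60G50

\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) random variables with values in a real separable Banach space $(\BB,\|\cdot\|)$. Fix $0<p<2$ and write
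\[
S_n=X_1+\dots+X_n,\qquad b_n=n^{1/p},\qquad Z_n=S_n/b_n .
\]
Our basic hypothesis is the weak law of large numbers
\[
Z_n\to_{\PP}0. \tag{1.1}
\]

A {\it rate function} is a lower semicontinuous (l.s.c.) map $I:\BB\to[0,\infty]$. The classical large deviation principle (LDP) at speed $v_n$ asserts that, for all open $A$ and closed $F$,
\[
\liminf_{n\to\infty}\frac{\log\PP(Z_n\in A)}{v_n}\ge-\inf_A I,\qquad
\limsup_{n\to\infty}\frac{\log\PP(Z_n\in F)}{v_n}\le-\inf_F I .
\]
If $p=1$ and $\|X\|$ has all exponential moments, it holds with $v_n=n$, and $I$ is the Legendre transform of the logarithmic moment generating function. This is due to Cram\'er (1938) and Chernoff (1952) on the line; see Bahadur and Zabell (1979) for vector spaces.

For heavy tails the relevant speed is $\log n$. Following the work of Gantert (2000) and Hu and Nyrhinen (2004) on non-negative summands, Li and Miao (2020) looked for an analogue of the LDP that needs nothing beyond (1.1). Put
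\[
\bar\beta=-\limsup_{t\to\infty}\frac{\log\PP(\|X\|>t)}{\log t},\qquad
\underline\beta=-\liminf_{t\to\infty}\frac{\log\PP(\|X\|>t)}{\log t}.
\]

\begin{theorem}
{\rm (Li and Miao (2020, Theorem 2.1 and Lemma 3.5))} Under (1.1), $t^p\,\PP(\|X\|>t)\to0$ as $t\to\infty$, and for each $s>0$
\[
\limsup_{n\to\infty}\frac{\log\PP(\|Z_n\|>s)}{\log n}=-\frac{\bar\beta-p}{p},\qquad
\liminf_{n\to\infty}\frac{\log\PP(\|Z_n\|>s)}{\log n}=-\frac{\underline\beta-p}{p}.
\]
\end{theorem}

This theorem concerns the complements of balls, so it sees only the cheapest way of leaving the origin. It suggests the following question: {\it under (1.1) alone, which functions occur as the rate function of $Z_n$ at speed $\log n$?} In particular, since the limits above do not depend on $s$, must a rate function be constant along rays?

Such rate functions usually have unbounded level sets, and the classical upper bound fails even for two independent Pareto coordinates (Remark 2.2). We therefore use the extended principle of Borovkov and Mogul'skii (2010), as Bazhba, Blanchet, Rhee, and Zwart (2020) did for Weibull tails. Let $A^\epsilon$ be the open $\epsilon$-neighbourhood of $A$. We say that $\{Z_n\}$ satisfies the {\it extended LDP} (ELDP) with rate function $I$ if
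\begin{align*}
\liminf_{n\to\infty}\frac{\log\PP(Z_n\in A)}{\log n}&\ge-\inf_A I
&&\mbox{for all open } A,\tag{L}\\
\limsup_{n\to\infty}\frac{\log\PP(Z_n\in A)}{\log n}&\le-\inf_{A^\epsilon} I
&&\mbox{for all Borel $A$ and all }\epsilon>0.\tag{U}
\end{align*}
The classical LDP at speed $\log n$ implies the ELDP, so all our necessary conditions apply to it. On the line the two are equivalent under (1.1).

The closest earlier results start from a regularity assumption on the tail. For real L\'evy processes with regularly varying jumps, Rhee, Blanchet, and Zwart (2019) proved a weak LDP for paths at speed $\log n$, with a rate function that counts upward and downward jumps. They also showed that the upper bound can fail on closed sets. Exact asymptotics under subexponentiality or multivariate regular variation are given by Denisov, Dieker, and Shneer (2008), Hult, Lindskog, Mikosch, and Samorodnitsky (2005), and Das and Fasen-Hartmann (2023). Recently Gantert, Prochno, and Tuchel (2026) treated stretched-exponential vectors, and Zapata (2026) obtained logarithmic estimates for randomly stopped real sums. The idea that a deviation is produced by a few big jumps whose costs add comes from this literature. We know of no earlier description of all the possible rate functions.

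We answer the question for $p\le1$ in every $\BB$, for $1<p<2$ in $\RR^d$, and for $1<p<2$ in every $\BB$ under a logarithmic tail condition. For $p\le1$ the rate functions are constant along rays, and subadditivity takes the place that convexity has in Cram\'er's theorem. For $1<p<2$ there can be a second component, homogeneous of degree $p/(p-1)$, which does not come from big jumps.

Section 2 contains the statements, Section 3 the lemmas, and Section 4 the proofs. The main device is a comparison of $S_n$ with the sum in which all large summands have been moved to a short initial block. It is combined with the G\"artner--Ellis theorem and convex duality.

\section{Statement of the main results}

Let $\mathcal H(\BB)$ be the class of l.s.c.\ functions $H:\BB\to[0,\infty]$ such that
\[
H(0)=0,\qquad H(\lambda x)=H(x),\qquad H(x+z)\le H(x)+H(z)\qquad(\lambda>0,\ x,z\in\BB).
\]
For such an $H$ the set $\{H=0\}$ is a closed convex cone. Consider the condition
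\[
0<p\le1,\quad\mbox{or}\quad 1<p<2\ \mbox{ and }\ \lim_{t\to\infty}t^p(\log t)^{p-1}\,\PP(\|X\|>t)=0. \tag{2.1}
\]

\begin{theorem}
Let $0<p<2$.

\noindent (i) If (1.1) and (2.1) hold and $\{Z_n\}$ satisfies the ELDP with rate function $I$, then $I\in\mathcal H(\BB)$.

\noindent (ii) For every $H\in\mathcal H(\BB)$ there is an $X$ such that (1.1) and (2.1) hold and $\{Z_n\}$ satisfies the ELDP with rate function $H$.
\end{theorem}

Suppose next that $\bar\beta>p$, which is the case where both limits in Theorem 1.1 are negative. For $x\ne0$ define a directional version of $\underline\beta$ by
\[
\beta(x)=-\lim_{\epsilon\downarrow0}\liminf_{t\to\infty}\frac{\log\PP(\|X/t-x\|<\epsilon)}{\log t},
\]
and for $x\in\BB$ put
\[
H_X(x)=\lim_{\epsilon\downarrow0}\ \inf\Big\{\sum_{i=1}^k\frac{\beta(x_i)-p}{p};\ k\ge0,\ x_i\ne0,\ \Big\|x-\sum_{i=1}^kx_i\Big\|<\epsilon\Big\}.
\]
Since $\beta(\lambda x)=\beta(x)\ge\bar\beta$, this is the largest member of $\mathcal H(\BB)$ that is at most $(\beta(x)-p)/p$ at every $x\ne0$.

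\begin{theorem}
Let $0<p<2$, and assume (1.1) and $\bar\beta>p$. Then $\{Z_n\}$ satisfies the ELDP with some rate function if and only if
\[
\EE\big[\dist\big(X,\{H_X<a\}\big)^q\big]<\infty\quad\mbox{for all } a>0 \mbox{ and } 0<q<p(1+a). \tag{2.2}
\]
In that case the rate function is $H_X$.
\end{theorem}

\begin{remark}
The equality $\bar\beta=\underline\beta$, which makes the limit in Theorem 1.1 exist, does not give the ELDP. Let $\PP(X=\pm2^k)=c2^{-k\beta}$, $k\ge1$, with $\beta>p$. Then $\bar\beta=\underline\beta=\beta$, but $\beta(x)=\infty$ for all $x\ne0$, so (2.2) fails.
\end{remark}

\begin{remark}
Let $X=(\xi_1,\xi_2)$ have independent symmetric coordinates with $\PP(|\xi_i|>t)=t^{-\beta}$ for $t\ge1$, where $\gamma=(\beta-p)/p>0$. If $x$ has $k$ non-zero coordinates, then $\beta(x)=k\beta$ and $H_X(x)=k\gamma$. Condition (2.2) holds because $|\xi_1|\wedge|\xi_2|$ has tail $t^{-2\beta}$. On the closed set $F=\{x_1\ge1,\ |x_2|\ge e^{-x_1}\}$ we have $H_X=2\gamma$. However, by L\'evy's inequality,
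\[
\PP(Z_n\in F)\ge\PP\big(S_n^{(1)}\ge b_n\log b_n\big)\,\PP\big(|S_n^{(2)}|\ge1\big)\ge n^{-\gamma+o(1)}.
\]
Thus the ELDP holds and the classical LDP does not.
\end{remark}

We now remove condition (2.1) in finite dimensions. Let $1<p<2$ and $p'=p/(p-1)$. Write $|\cdot|$ for the Euclidean norm, $\Sph$ for the unit sphere of $\RR^d$, $s^-=\max(-s,0)$, and $f^*(w)=\sup_\theta(\ip{\theta}{w}-f(\theta))$. For a finite Borel measure $\sigma$ on $\Sph$ put
\[
\Psi_\sigma(\theta)=\int_{\Sph}\big(\ip{\theta}{u}^-\big)^p\sigma(du),\qquad
\nu_\sigma(A)=\frac1{\Gamma(-p)}\int_{\Sph}\int_0^\infty\one_A(su)\,\frac{ds}{s^{p+1}}\,\sigma(du).
\]
Here $\Gamma(-p)>0$, and $\Psi_\sigma^*$ is convex and positively homogeneous of degree $p'$.

\begin{theorem}
Let $1<p<2$ and $I:\RR^d\to[0,\infty]$. The following statements are equivalent.

\noindent (i) There is an $\RR^d$-valued $X$ such that (1.1) holds and $\{Z_n\}$ satisfies the ELDP with rate function $I$.

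\noindent (ii) There are $H\in\mathcal H(\RR^d)$ and a finite measure $\sigma$, possibly zero, on $\Sph\cap\{H=0\}$ such that
\[
I(x)=\min_{w\in\RR^d}\big(\Psi_\sigma^*(w)+H(x-w)\big),\qquad x\in\RR^d. \tag{2.3}
\]
In (ii), necessarily $H(x)=\lim_{\lambda\to\infty}I(\lambda x)$. If $\{H=0\}$ contains no line, then $\sigma$ is also unique, and every $X$ as in (i) satisfies
\[
\lim_{t\to\infty}t^p(p\log t)^{p-1}\,\PP(X\in tA)=\nu_\sigma(A) \tag{2.4}
\]
for all Borel sets $A$ bounded away from the origin with $\nu_\sigma(\partial A)=0$.
\end{theorem}

On the line this gives an explicit list.

\begin{theorem}
Let $\BB=\RR$ and $0<p<2$. Under (1.1), the ELDP is equivalent to the classical LDP at speed $\log n$. The rate functions that occur under (1.1) are exactly the following:

\noindent (i) $I(x)=a_-\one(x<0)+a_+\one(x>0)$, with $a_-,a_+\in[0,\infty]$;

\noindent (ii) only when $1<p<2$, the functions
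\[
I(x)=\min\big\{a,\ \kappa\,(x^-)^{p'}\big\},\qquad a\in(0,\infty],\ \kappa\in(0,\infty), \tag{2.5}
\]
and their reflections $I(-x)$.

\noindent If (1.1) holds and the rate function is (2.5), then
\[
\PP(X>t)\sim\frac{((p-1)/\kappa)^{p-1}}{p^{2p}\,\Gamma(-p)}\cdot\frac1{t^p(\log t)^{p-1}}\qquad(t\to\infty).
\]
\end{theorem}

\begin{remark}
Theorem 2.4 shows that the limit zero in (2.1) cannot be replaced by a finite limit. The term $\Psi_\sigma^*$ is the cost of omitting about $\log n$ summands of size about $b_n/\log n$. Its exponent $p'$ is that of the light tail of a totally skewed stable law (Zolotarev (1986)). For real variables bounded below, the passage from such a light tail to regular variation is in the spirit of the classical Tauberian theorems (Bingham, Goldie, and Teugels (1987)). In Theorem 2.3 the Laplace transform of $X$ may be infinite off the origin.

We do not classify the rate functions in infinite dimensions when (2.1) fails, and we give no existence criterion when $\bar\beta=p$.
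\end{remark}

\section{Preliminary lemmas}

We write $u_n\le n^{-a+o(1)}$ for $\limsup_n(\log u_n)/\log n\le-a$, and similarly for lower bounds. If this upper bound holds for every $a$, we call $u_n$ {\it negligible}. Put
\[
T_k(y)=\sum_{i=1}^kX_i\one(\|X_i\|\le y),\qquad N_n(y)=\sum_{i=1}^n\one(\|X_i\|>y),\qquad
y_n=\begin{cases}[n/\log n]^{1/p},&p\le1,\\ b_n/\log n,&p>1,\end{cases}
\]
where $[\cdot]$ is the integer part. Chernoff's bound gives
\[
\PP(N_n(y)\ge k)\le\big(en\,\PP(\|X\|>y)/k\big)^k\quad\mbox{for real }k>0. \tag{3.1}
\]
The function
\[
\underline I(x)=-\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{\log\PP(\|Z_n-x\|<\epsilon)}{\log n}
\]
is l.s.c. So is the function $\bar I\le\underline I$ defined in the same way with $\limsup$. Property (L) is equivalent to $\underline I\le I$, and (U) implies $I\le\bar I$ when $I$ is l.s.c. Hence under the ELDP, $I=\bar I=\underline I$.

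The first part of the next lemma uses the splitting argument that gives convexity in Bahadur and Zabell (1979).

\begin{lemma}
Assume (1.1).

\noindent (i) The map $\lambda\mapsto\underline I(\lambda x)$ is nondecreasing on $(0,\infty)$. Its limit $\underline H(x)$ as $\lambda\to\infty$ defines a member of $\mathcal H(\BB)$, and
\[
\underline I(x+z)\le\underline I(x)+\underline H(z),\qquad x,z\in\BB. \tag{3.2}
\]
(ii) If $A$ is a Borel set bounded away from the origin and $\epsilon>0$, then $n\PP(X\in b_nA)\le2\PP(Z_n\in A^\epsilon)$ for large $n$.
\end{lemma}

\begin{proof}
(i) For $0<\tau<1$, splitting $S_n$ into two independent sums at $[\tau n]$ gives
\[
\underline I\big(\tau^{1/p}x+(1-\tau)^{1/p}z\big)\le\underline I(x)+\underline I(z).
\]
By (1.1), $\underline I(0)=0$, and taking $z=0$ gives the monotonicity. Rescaling $z$ gives $\underline I(\tau^{1/p}x+z)\le\underline I(x)+\underline H(z)$. Letting $\tau\uparrow1$ yields (3.2). The function $\underline H$ is a supremum of l.s.c.\ functions, vanishes at $0$, and is constant on open rays. It is subadditive by (3.2) applied to $\lambda x$ and $\lambda z$.

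(ii) The $n$ events $\{X_i\in b_nA,\ X_j\notin b_nA\mbox{ for all other }j\le n,\ \|S_n-X_i\|<\epsilon b_n\}$ are disjoint and imply $Z_n\in A^\epsilon$. Theorem 1.1 gives $n\PP(X\in b_nA)\to0$. With (1.1), this shows that each event has probability $(1-o(1))\PP(X\in b_nA)$.
\end{proof}

For $J,J':\BB\to[0,\infty]$ write
\[
J_\epsilon(x)=\inf_{\|z-x\|<\epsilon}J(z),\qquad (J\oplus J')(x)=\inf_w\big(J(w)+J'(x-w)\big).
\]
The function $J_\epsilon$ is upper semicontinuous, hence Borel. Call a sequence of $[0,\infty]$-valued random variables $\xi_n$ {\it admissible} if $\PP(\xi_n\ge a)\le n^{-a+o(1)}$ for every $a\in(0,\infty)$.

\begin{lemma}
A sequence $\{V_n\}$ satisfies (U) with a function $J$ if and only if $\{J_\epsilon(V_n)\}$ is admissible for every $\epsilon>0$. If $V_n$ and $V_n'$ are independent and satisfy (U) with $J$ and $J'$, then $V_n+V_n'$ satisfies (U) with $J\oplus J'$. The same holds along subsequences.
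\end{lemma}

\begin{proof}
The first assertion holds because $\inf_{A^\epsilon}J\ge a$ is equivalent to $A\subseteq\{J_\epsilon\ge a\}$. For the second, $(J\oplus J')_{2\epsilon}(V_n+V_n')\le J_\epsilon(V_n)+J'_\epsilon(V_n')$. A sum of two independent admissible sequences is admissible, since for every $k$
\[
\{\xi+\xi'\ge a\}\subseteq\bigcup_{j=0}^{k-1}\{\xi\ge ja/k,\ \xi'\ge(k-1-j)a/k\}.\qedhere
\]
\end{proof}

The next lemma moves the large summands to an initial block.

\begin{lemma}
Let $0<\tau<1$, $\delta>0$ and $m=[\tau n]$. For all large $n$, all $y>0$ and all Borel sets $A$,
\[
\PP(S_n\in A)\le n^{\delta\log(2/\tau)}\,\PP\big(S_m+T'_{n-m}(y)\in A\big)
+\Big(\frac{en\,\PP(\|X\|>y)}{\delta\log n}\Big)^{\delta\log n},
\]
where $T'_{n-m}(y)=T_n(y)-T_m(y)$ is a copy of $T_{n-m}(y)$ independent of $S_m$.
\end{lemma}

\begin{proof}
The event $\{S_n\in A,\ N_n(y)=k\}$ is invariant under permutations of the summands. Given this event, $\{i\le n;\ \|X_i\|>y\}$ is therefore a uniformly distributed $k$-subset. For $k\le\delta\log n$ and large $n$, it lies in $\{1,\dots,m\}$ with probability
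\[
\binom mk\Big/\binom nk\ge\Big(\frac{m-k}n\Big)^k\ge(\tau/2)^{\delta\log n}.
\]
When it does, $S_n=S_m+T'_{n-m}(y)$. Sum over $k\le\delta\log n$ and use (3.1) for the remaining $k$.
\end{proof}

\begin{lemma}
Assume (1.1) and (2.1). Then $n\PP(\|X\|>y_n)=o(\log n)$. If $k_n\le n$ and $\liminf k_n/n>0$, then $\PP(\|T_{k_n}(y_n)\|\ge\epsilon b_n)$ is negligible for every $\epsilon>0$.
\end{lemma}

\begin{proof}
The tail of $\|X\|$ is $o(t^{-p})$ if $p\le1$, and $o(t^{-p}(\log t)^{1-p})$ if $p>1$. This gives the first assertion. By integration it also gives
\[
n\,\EE\|X\|^2\one(\|X\|\le y_n)=o(y_n^2\log n), \tag{3.3}
\]
and, if $p>1$, $n\,\EE\|X\|\one(\|X\|>y_n)=o(b_n)$.

Since $k\PP(\|X\|>b_k)\to0$, we have $T_k(b_k)/b_k\to_\PP0$. For a sum $W$ of independent symmetric $V_i$, the Hoffmann-J{\o}rgensen inequality states that $\EE\|W\|^2\le18(\EE\max_i\|V_i\|^2+t^2)$ whenever $\PP(\|W\|>t)\le1/72$ (Ledoux and Talagrand (1991, Proposition 6.8)). So the symmetrizations of $T_k(b_k)/b_k$ are bounded in $L^2$. By the weak symmetrization inequality, so are the variables themselves. Hence $\EE\|T_k(b_k)\|=o(b_k)$.

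It follows that $\EE\|T_{k_n}(y_n)\|=o(b_n)$. For $p>1$, compare with $T_{k_n}(b_{k_n})$ and use the bound stated after (3.3). For $p\le1$, put $l=[n/\log n]$, so that $y_n=b_l$. Averaging over the $l$-subsets of the summands gives
\[
\EE\|T_{k_n}(y_n)\|\le(k_n/l)\,\EE\|T_l(b_l)\|=o(nl^{1/p-1})=o(b_n).
\]

Let $V_i=X_i\one(\|X_i\|\le y_n)$ and $T=T_{k_n}(y_n)$. By Yurinskii's decomposition (Ledoux and Talagrand (1991, Lemma 6.16)), $\|T\|-\EE\|T\|$ is a sum of martingale differences $d_i$ with $|d_i|\le\|V_i\|+\EE\|V_i\|$. From $e^s\le1+s+s^2e^{|s|}/2$ and (3.3) we get, for each $\lambda>0$,
\[
\EE\exp\big(\lambda(\|T\|-\EE\|T\|)/y_n\big)\le\exp\big(2\lambda^2e^{2\lambda}n\,\EE\|V_1\|^2/y_n^2\big)=n^{o(1)}.
\]
As $b_n/y_n\ge\log n$, Markov's inequality gives $\PP(\|T\|\ge\epsilon b_n)\le n^{-\lambda\epsilon/2+o(1)}$, and $\lambda$ is arbitrary.
\end{proof}

In the rest of this section $\BB=\RR^d$ and $1<p<2$. We use the following facts about a finite convex $f\ge0$ with $f(0)=0$. If $g$ is proper and convex, then $(f+g)^*=f^*\oplus g^*$, with the infimum attained (Rockafellar (1970, Theorem 16.4)). Also, $f^*$ has compact level sets. So for l.s.c.\ $J\ge0$ the function $f^*\oplus J$ is l.s.c., and the infimum defining it is attained.

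Let $\phi(s)=e^{-s}-1+s$. For a measure $\nu$ on $\RR^d\setminus\{0\}$ with $\int(|x|^2\wedge|x|)\,d\nu<\infty$, the function
\[
\Phi_\nu(\theta)=\int\phi\big(\ip{\theta}{x}^-\big)\,\nu(dx)
\]
is such an $f$. Since $\int_0^\infty\phi(s)s^{-p-1}ds=\Gamma(-p)$, we have $\Phi_{\nu_\sigma}=\Psi_\sigma$.

Define $\nu_n(A)=(n/\log n)\,\PP(X\in y_nA)$, and suppose that
\[
\PP(|X|>t)=O\big(t^{-p}(\log t)^{1-p}\big). \tag{3.4}
\]
Integrating this bound gives a constant $c$ such that, for every $u>0$,
\[
\limsup_n\int_{|x|\le u}|x|^2\,d\nu_n\le cu^{2-p},\qquad
\limsup_n\int_{|x|>u}|x|\,d\nu_n\le cu^{1-p}. \tag{3.5}
\]
Hence $\{\nu_n\}$ is vaguely relatively compact on $\RR^d\setminus\{0\}$, and each limit point $\nu$ integrates $|x|^2\wedge|x|$. Along the corresponding subsequence, $\int g\,d\nu_n\to\int g\,d\nu$ for all $\nu$-a.e.\ continuous $g$ bounded in modulus by a multiple of $|x|^2\wedge|x|$.

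\begin{lemma}
Assume $\EE X=0$ and (3.4), and let $\nu_n\to\nu$ vaguely along a subsequence. The following hold along that subsequence.

\noindent (i) $\PP(|Z_n-w|<\epsilon)\ge n^{-\Phi_\nu^*(w)+o(1)}$ for all $w\in\RR^d$ and $\epsilon>0$.

\noindent (ii) Suppose that $\nu$ is carried by a closed convex cone $C$, and put $G(w)=\min_{z\in C}\Phi_\nu^*(w-z)$. Let $K>0$ satisfy $\nu(|x|=K)=0$, and put $\alpha_K=\nu(|x|>K)$. If $k_n/n\to\tau\in(0,1]$, then $T_{k_n}(Ky_n)/b_n$ satisfies (U) with the function $(G-\alpha_K)^+$.
\end{lemma}

\begin{proof}
For $K$ as in (ii), let
\[
g_\theta(x)=\big(e^{\ip{\theta}{x}}-1\big)\one(|x|\le K)-\ip{\theta}{x},\qquad \Lambda_K(\theta)=\int g_\theta\,d\nu .
\]
The function $\Lambda_K$ is finite, convex and differentiable. Because $\EE X=0$,
\[
\EE\big(e^{\ip{\theta}{X}/y_n}-1\big)\one(|X|\le Ky_n)=\frac{\log n}n\int g_\theta\,d\nu_n=\frac{\log n}n\big(\Lambda_K(\theta)+o(1)\big).
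\]
Recall that $b_n=y_n\log n$. By the G\"artner--Ellis theorem (Dembo and Zeitouni (1998, Theorem 2.3.6)), $T_{k_n}(Ky_n)/b_n$ satisfies the classical LDP at speed $\log n$ with rate function $(\tau\Lambda_K)^*$. Dividing the last display by $\PP(|X|\le Ky_n)\to1$, we see likewise that $Z_n$, conditioned on $N_n(Ky_n)=0$, satisfies it with rate function $\Lambda_K^*$. The conditioning event has probability $n^{-\alpha_K+o(1)}$.

(i) Let $\rho_K=\int_{|x|>K}|x|\,d\nu$. Comparing integrands, and using $\phi(s)\le s$ for $s\ge0$, gives $\Phi_\nu(\theta)\le\Lambda_K(\theta)+\rho_K|\theta|$. By duality there is $w_K$ with $|w_K-w|\le\rho_K$ and $\Lambda_K^*(w_K)\le\Phi_\nu^*(w)$. Once $\rho_K<\epsilon$, we get $\PP(|Z_n-w|<\epsilon)\ge n^{-\alpha_K-\Phi_\nu^*(w)+o(1)}$. Let $K\to\infty$.

(ii) Let $C^\circ=\{\theta;\ \ip{\theta}{x}\le0\mbox{ for all }x\in C\}$. Since $s\le\phi(s)+1$, we have $\tau\Lambda_K\le\Phi_\nu+\alpha_K$ on $C^\circ$. By duality,
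\[
(\tau\Lambda_K)^*(w)\ge\sup_{\theta\in C^\circ}\big(\ip{\theta}{w}-\Phi_\nu(\theta)\big)-\alpha_K=G(w)-\alpha_K.\qedhere
\]
\end{proof}

The next lemma derives the tail bound (3.4) from the ELDP itself.

\begin{lemma}
Assume (1.1) and the ELDP with rate function $I$. Let $H(x)=\lim_{\lambda\to\infty}I(\lambda x)$, and suppose that $C=\{H=0\}$ contains no line. Then (3.4) holds, and every vague limit point of $\{\nu_n\}$ is carried by $C$.
\end{lemma}

\begin{proof}
Let $D$ be a closed cone, not necessarily convex, with $D\cap C=\{0\}$. For small $\eta>0$ the closed $\eta$-neighbourhood $Q$ of $D\cap\Sph$ misses $C$. The open sets $\{x;\ I(kx)>1/k\}$ increase with $k$ and cover the complement of $C$, so one of them contains the compact set $Q$. For this $k$ put $R=\max(k,2/\eta)$ and $A=\{x\in D;\ |x|\ge R\}$. By monotonicity along rays, $I\ge1/k$ at all points within distance $2$ of $A$. Thus (U) and Lemma 3.1 (ii) give
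\[
\PP(Z_n\in A)\le n^{-1/k+o(1)},\qquad \PP(X\in D,\ |X|>t)\le t^{-p(1+1/k)+o(1)}. \tag{3.6}
\]
Every point outside $C$ is interior to such a cone $D$. The assertion about limit points follows from the second bound in (3.6).

Since $C$ contains no line, there is $v\ne0$ with $\ip{v}{u}>1$ for all $u\in C\cap\Sph$. Take $D=\{x;\ \ip{v}{x}\le|x|\}$, and write $\xi=\ip{v}{X}$, $\xi_i=\ip{v}{X_i}$ and $R'=R|v|$. By (3.6),
\[
\PP(\xi_1+\dots+\xi_n\le-R'b_n)\le n^{-1/k+o(1)}. \tag{3.7}
\]
As $|X|<\xi$ when $X\notin D$, it suffices to prove (3.4) with $\xi$ in place of $|X|$.

Suppose that this fails. Then $r=\PP(\xi>t)$ satisfies $t^p(\log t)^{p-1}r\to\infty$ along some sequence $t\to\infty$, while $t^pr\to0$ by Theorem 1.1. Condition (1.1) implies $\EE\xi=0$, so $\pi_0=\PP(\xi\le0)>0$. Put $c=2(R'+1)/\pi_0$ and $n=\lceil(c/(tr))^{p'}\rceil$. Then
\[
ntr\ge cb_n,\qquad nr\sim c^{p'}(t^pr)^{-1/(p-1)}.
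\]
Consequently $nr\to\infty$, $n\ge t$ eventually, and $nr=o(\log t)=o(\log n)$.

Let $\eta_i$ be i.i.d.\ with the law of $\xi$ given $\xi\le t$, independent of the $\xi_i$. Put $\xi_i'=\xi_i$ if $\xi_i\le t$, and $\xi_i'=\eta_i$ otherwise. The $\xi_i'$ are i.i.d.\ with that conditional law, and
\[
\sum_{i\le n}\xi_i'\le\sum_{i\le n}\xi_i-tN',\qquad N'=\#\{i\le n;\ \xi_i>t,\ \eta_i\le0\}.
\]
Here $N'$ is binomial with mean at least $nr\pi_0\to\infty$. So, with probability tending to one, $tN'\ge ntr\pi_0/2\ge(R'+1)b_n$ and $\sum_{i\le n}\xi_i\le b_n$. Therefore
\[
\PP\Big(\sum_{i\le n}\xi_i\le-R'b_n\Big)\ge(1-r)^n\,\PP\Big(\sum_{i\le n}\xi_i'\le-R'b_n\Big)=n^{-o(1)},
\]
which contradicts (3.7).
\end{proof}

\begin{lemma}
Let $H\in\mathcal H(\RR^d)$, and suppose that $C=\{H=0\}$ contains no line. A measure $\nu$ on $C\setminus\{0\}$ that integrates $|x|^2\wedge|x|$ is determined by $H$ and $I=\Phi_\nu^*\oplus H$.
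\end{lemma}

\begin{proof}
The set $O$ of all $\theta\ne0$ with $\ip{\theta}{u}<0$ for every $u\in C\cap\Sph$ is a non-empty open cone. Fix $\theta\in O$. By compactness, $h=\inf\{H(u);\ u\in\Sph,\ \ip{\theta}{u}\ge0\}$ is positive. We claim that, for small $\lambda>0$,
\[
\Phi_\nu(\lambda\theta)=\sup\{\lambda\ip{\theta}{x}-I(x);\ I(x)<h\}. \tag{3.8}
\]
If $I(x)=\Phi_\nu^*(w)+H(x-w)<h$, then $\ip{\theta}{x-w}\le0$. Hence $\lambda\ip{\theta}{x}-I(x)\le\lambda\ip{\theta}{w}-\Phi_\nu^*(w)\le\Phi_\nu(\lambda\theta)$. Conversely, let $w_\lambda$ be a subgradient of $\Phi_\nu$ at $\lambda\theta$. It stays bounded as $\lambda\downarrow0$, so
\[
I(w_\lambda)\le\Phi_\nu^*(w_\lambda)=\lambda\ip{\theta}{w_\lambda}-\Phi_\nu(\lambda\theta)\to0 .
\]
Taking $x=w_\lambda$ completes the proof of (3.8).

The map $\lambda\mapsto\Phi_\nu(\lambda\theta)$ is analytic on $(0,\infty)$, so $H$ and $I$ determine $\Phi_\nu$ on $O$. On $O$ the Laplacian of $\Phi_\nu$ equals $\int e^{\ip{\theta}{x}}|x|^2\nu(dx)<\infty$. The uniqueness theorem for Laplace transforms now determines $\nu$.
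\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem 2.1]
(i) Apply Lemma 3.3 with $y=y_n$ and $A=\{z;\ \|z/b_n-x\|<\epsilon\}$. By Lemma 3.4, up to a negligible term,
\[
\PP(\|Z_n-x\|<\epsilon)\le n^{\delta\log(2/\tau)}\,\PP\big(\|S_{[\tau n]}/b_n-x\|<2\epsilon\big).
\]
Let $n\to\infty$, then $\epsilon\downarrow0$, then $\delta\downarrow0$. We obtain $I(x)\ge I(\tau^{-1/p}x)$ for all $0<\tau<1$. Lemma 3.1 (i) now gives $I=\underline H\in\mathcal H(\BB)$.

(ii) If $H=\infty$ off the origin, take $X=0$. Otherwise choose a sequence $(u_j,a_j)$, $j\ge1$, dense in $\{(u,a);\ \|u\|=1,\ H(u)<a<\infty\}$, and put $\pi_j=4^{-j}(a_j\wedge1)^2$. Let $M$ be a random index with $\PP(M=j)=\pi_j$ for $j\ge1$, and $M=0$ otherwise. On $\{M=0\}$ let $Y=0$. Given $M=j\ge1$, let $Y=\zeta u_j$, where $\PP(\zeta>t\mid M=j)=t^{-p(1+a_j)}$ for $t\ge1$. Using $e^{-s}\le s^{-2}$, we find
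\[
\EE\|Y\|^p\one(M=j)\le2\cdot4^{-j},\qquad t^p\,\PP(\|Y\|>t)=\sum_j\pi_jt^{-pa_j}=O\big((\log t)^{-2}\big).
\]
Put $X=Y-\mu$, where $\mu=0$ if $p<1$ and $\mu=\EE Y$ if $p\ge1$. Then (2.1) holds.

For $p<1$, (1.1) follows from the Marcinkiewicz--Zygmund law applied to $\|X\|$. For $p\ge1$, write $S_n=\sum_jS_n^{(j)}u_j$, where $S_n^{(j)}$ is a sum of $n$ independent copies of the centred version $\xi^{(j)}$ of $\|Y\|\one(M=j)$. The inequality of von Bahr and Esseen (1965) gives $\EE|S_n^{(j)}|\le(2n\,\EE|\xi^{(j)}|^q)^{1/q}$ for $1\le q\le2$. With $q=p$, this bounds $\EE|S_n^{(j)}|/b_n$ by a constant times $4^{-j/p}$. With $q$ slightly larger than $p$, it shows that this ratio tends to zero for each $j$. So (1.1) follows by dominated convergence.

By Lemma 3.1 (ii), applied to small balls, $\underline I(\lambda u_j)\le a_j$ for all $\lambda>0$ and all $j$. Density and lower semicontinuity give $\underline I\le H$, which is (L).

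To prove (U), let $(Y_i,M_i)$ be the copies of $(Y,M)$ with $X_i=Y_i-\mu$, and put
\[
U_n=\sum_{i\le n}Y_i\one(\|X_i\|>y_n),\qquad \Xi_n=\sum_{i\le n:\ \|Y_i\|>y_n/2}a_{M_i}.
\]
We have $S_n-U_n=T_n(y_n)-N_n(y_n)\mu$. By Lemma 3.4 and (3.1) with $k=\log n$, the probability that $\|S_n-U_n\|\ge\epsilon b_n$ is negligible. Outside this event, $H_\epsilon(Z_n)\le H(U_n)\le\Xi_n$ for large $n$. Let $0<\delta<1$ and $L_n=n(y_n/2)^{-p}=O((\log n)^{p\vee1})$. For large $n$,
\[
\log\EE\,n^{(1-\delta)\Xi_n}\le L_n\sum_j\pi_j(L_nn^{-\delta})^{a_j}
\le L_n\sum_j\pi_jn^{-\delta a_j/2}\le\frac{4L_n}{(\delta\log n)^2}\to0 .
\]
By Markov's inequality $\{\Xi_n\}$ is admissible, and Lemma 3.2 gives (U).
\end{proof}

\begin{proof}[Proof of Theorem 2.2]
Condition (2.1) holds because $\bar\beta>p$. Fix a finite $\gamma$ with $0<\gamma\le(\bar\beta-p)/p$, and abbreviate $N_n=N_n(y_n)$, $T_n=T_n(y_n)$. By (3.1),
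\[
\PP(N_n>k)\le n^{-k\gamma+o(1)}\quad\mbox{for each fixed }k. \tag{4.1}
\]
Lemma 3.1 (ii) gives $\underline I(x)\le(\beta(x)-p)/p$ for $x\ne0$. The same bound then holds for $\underline H\in\mathcal H(\BB)$, so
\[
\underline I\le\underline H\le H_X. \tag{4.2}
\]

We first prove an estimate used in both directions. Suppose that $H\in\mathcal H(\BB)$ satisfies (2.2) in place of $H_X$. The inequality $H_\eta(x)\ge a$ means $\dist(x,\{H<a\})\ge\eta$, and $\{H<a\}$ is a cone. So this hypothesis is equivalent to
\[
n\,\PP\big(H_\eta(X/b_n)\ge a\big)\le n^{-a+o(1)}\quad\mbox{for all }a,\eta>0. \tag{4.3}
\]
We claim that $\Xi_n=\sum_{i\le n}H_\eta(X_i/b_n)$ is then admissible. For large $n$ it has at most $N_n$ non-zero terms. Let $0<\delta<a$ and $k\gamma\ge a$, and suppose that $\Xi_n\ge a$ and $N_n\le k$. Truncate the terms at $a$ and round them down to multiples of $\delta/k$. The positive values obtained form one of finitely many lists $a_1,\dots,a_l$ with $\sum a_j\ge a-\delta$. By (4.3) and independence, each list occurs with probability at most $n^{-a+\delta+o(1)}$. Together with (4.1), this proves the claim.

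{\it Sufficiency.} Assume (2.2) and take $H=H_X$. Property (L) follows from (4.2). Given $a,\epsilon>0$, choose $k$ with $k\gamma\ge a$ and put $\eta=\epsilon/(k+1)$. On $\{N_n\le k,\ \|T_n\|<\eta b_n\}$, subadditivity gives $H_\epsilon(Z_n)\le\Xi_n$. Hence $\PP(H_\epsilon(Z_n)\ge a)\le n^{-a+o(1)}$ by (4.1) and Lemma 3.4. This is (U).

{\it Necessity.} Assume the ELDP. By Theorem 2.1 its rate function is some $H\in\mathcal H(\BB)$, and by Theorem 1.1, $H\ge\gamma$ off the origin. Lemma 3.1 (ii), applied to $A=\{H_\eta\ge a\}$ with $\epsilon=\eta/2$, and (U) give (4.3). In view of (4.2), it remains to prove $H_X(x)\le H(x)$ when $x\ne0$ and $H(x)<\infty$.

Fix $0<\delta<\gamma$. For finite, possibly empty, families of non-zero vectors put
\[
F(x_1,\dots,x_l)=\sum_i\big(H(x_i)-\delta\big)+\delta^{-1}\Big\|x-\sum_ix_i\Big\|\ge0,
\]
and choose a family with $F<\inf F+\delta/4$. Since $\inf F\le H(x)-\delta$, this family satisfies
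\[
\Big\|x-\sum_ix_i\Big\|\le\delta H(x),\qquad(1-\delta/\gamma)\sum_iH(x_i)\le H(x). \tag{4.4}
\]
Let $z$ be one of its members. Replacing $z$ by non-zero vectors $z_1,\dots,z_j$ cannot lower $F$ by more than $\delta/4$. Hence
\[
j\ge2\ \mbox{ and }\ \Big\|z-\sum_{i\le j}z_i\Big\|\le\delta^2/4\quad\mbox{imply}\quad\sum_{i\le j}H(z_i)\ge H(z)+\delta/2. \tag{4.5}
\]
Choose $k$ with $k\gamma>H(z)$, and any $\eta>0$ with $(2k+2)\eta\le\min(\delta^2/4,\|z\|)$. By (L), (4.1), Lemma 3.4 and the claim, the event
\[
E_n=\big\{\|Z_n-z\|<\eta,\ N_n\le k,\ \|T_n\|<\eta b_n,\ \Xi_n<H(z)+\delta/2\big\}
\]
has probability at least $n^{-H(z)+o(1)}$.

On $E_n$, for large $n$, the set $\mathcal J=\{i\le n;\ \|X_i\|\ge\eta b_n\}$ has at most $k$ elements, and $\|\sum_{i\in\mathcal J}X_i/b_n-z\|<(k+2)\eta$. In particular $\mathcal J\ne\emptyset$. For $i\in\mathcal J$ we can choose $z_i$ with $\|z_i-X_i/b_n\|<\eta$ in such a way that $\sum_{i\in\mathcal J}H(z_i)<H(z)+\delta/2$. These vectors are non-zero, and their sum is within $(2k+2)\eta$ of $z$. So (4.5) forces $\mathcal J$ to be a singleton. Thus
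\[
n\,\PP\big(\|X/b_n-z\|<(k+2)\eta\big)\ge\PP(E_n)\ge n^{-H(z)+o(1)}.
\]
Since $\eta$ is arbitrarily small and $b_{n+1}/b_n\to1$, we get $(\beta(z)-p)/p\le H(z)$. This holds for each member of the family. Substituting in (4.4) and letting $\delta\downarrow0$ gives $H_X(x)\le H(x)$.
\end{proof}

\begin{proof}[Proof of Theorem 2.3]
{\it (i) implies (ii).} Condition (1.1) gives $\EE X=0$. Put $H(x)=\lim_{\lambda\to\infty}I(\lambda x)$ and $C=\{H=0\}$. By Lemma 3.1, $H\in\mathcal H(\RR^d)$.

Suppose first that $C$ contains no line. By Lemma 3.6, (3.4) holds. Let $\nu$ be any vague limit point of $\{\nu_n\}$; it is carried by $C$. We show that
\[
I=\Phi_\nu^*\oplus H. \tag{4.6}
\]
Lemma 3.5 (i) gives $I=\bar I\le\Phi_\nu^*$, and then (3.2) gives $I\le\Phi_\nu^*\oplus H$.

For the reverse inequality, let $0<\tau<1$, $m=[\tau n]$ and $I^{(\tau)}(x)=I(\tau^{-1/p}x)$. We have $\tau^{-1/p}S_m/b_n=\lambda_nZ_m$ with $\lambda_n\le1$, and $I_\epsilon(\lambda_nZ_m)\le I_\epsilon(Z_m)$ by monotonicity along rays. So $S_m/b_n$ satisfies (U) with $I^{(\tau)}$. By (3.2), $I^{(\tau)}(x+z)\le I^{(\tau)}(x)$ for $z\in C$. In the notation of Lemma 3.5, it follows that $G\oplus I^{(\tau)}=\Phi_\nu^*\oplus I^{(\tau)}$, which is l.s.c.

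By Lemmas 3.2 and 3.5 (ii), along the subsequence defining $\nu$, the variables $(S_m+T'_{n-m}(Ky_n))/b_n$ satisfy (U) with $(\Phi_\nu^*\oplus I^{(\tau)}-\alpha_K)^+$. Along the same subsequence, $n\PP(|X|>Ky_n)/\log n\to\alpha_K$. Apply Lemma 3.3 with $y=Ky_n$ to the event $|Z_n-x|<\epsilon$, and let $\epsilon\downarrow0$. We obtain
\[
I(x)\ge\min\Big\{\big(\Phi_\nu^*\oplus I^{(\tau)}\big)(x)-\alpha_K-\delta\log\frac2\tau,\ \ \delta\log\frac{\delta}{e\alpha_K}\Big\},
\]
where the last entry is $\infty$ if $\alpha_K=0$. Letting $K\to\infty$ and then $\delta\downarrow0$ gives $I\ge\Phi_\nu^*\oplus I^{(\tau)}$.

If $I(x)<\infty$, choose $w_\tau$ with $\Phi_\nu^*(w_\tau)+I^{(\tau)}(x-w_\tau)\le I(x)$. These points lie in a compact set, so they have a limit point $w$ as $\tau\downarrow0$. The l.s.c.\ functions $I^{(\tau)}$ increase to $H$ as $\tau\downarrow0$. Hence $\Phi_\nu^*(w)+I^{(\tau_0)}(x-w)\le I(x)$ for each fixed $\tau_0$, and so $\Phi_\nu^*(w)+H(x-w)\le I(x)$. This proves (4.6).

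By (4.6) and Lemma 3.7, all limit points coincide, so $\nu_n\to\nu$. For $a>0$ we have $y_{[an]}/y_n\to a^{1/p}$, and therefore $\nu_{[an]}\to a\,\nu(a^{1/p}\,\cdot)$. Thus $\nu(\lambda A)=\lambda^{-p}\nu(A)$ for all $\lambda>0$. In polar coordinates this says that $\nu=\nu_\sigma$ for a finite measure $\sigma$ on $\Sph\cap C$, and (4.6) becomes (2.3). Moreover $n/\log n\sim y_n^p(p\log y_n)^{p-1}$ and $y_{n+1}/y_n\to1$, while (3.5) prevents mass from escaping to infinity. This gives (2.4).

In general, let $V=C\cap(-C)$, a linear subspace, and let $P$ be the orthogonal projection onto $V^\perp$. By (3.2), $I=I\circ P$ and $H=H\circ P$. If $V=\RR^d$, take $\sigma=0$. Otherwise, since $(P^{-1}A)^\epsilon=P^{-1}(A^\epsilon)$, the sequence $PZ_n$ satisfies the ELDP in $V^\perp$ with the restriction of $I$. Its cone $C\cap V^\perp$ contains no line. The case already treated gives (2.3) in $V^\perp$, with $\sigma$ carried by $\Sph\cap C\cap V^\perp$. Computed in $\RR^d$, the function $\Psi_\sigma^*$ is unchanged on $V^\perp$ and infinite elsewhere. So (2.3) holds in $\RR^d$.

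{\it (ii) implies (i).} Let $C=\{H=0\}$, and let $X''$ be the variable given by Theorem 2.1 (ii) for $H$. If $\sigma=0$, take $X=X''$. Otherwise let $\Theta$ have law $\sigma/\sigma(\Sph)$, and let $\zeta\ge0$ satisfy
\[
\PP(\zeta>t)\sim\frac{\sigma(\Sph)}{p^p\,\Gamma(-p)}\,t^{-p}(\log t)^{1-p},
\]
with $\Theta$, $\zeta$ and $X''$ independent. Put $\mu=\EE(\zeta\Theta)$ and $X'=\zeta\Theta-\mu$, and mark the quantities built from $X'$ with a prime. By the Kolmogorov--Feller weak law, $X'$ satisfies (1.1). It also satisfies (3.4), and $\nu_n'\to\nu_\sigma$. By Lemma 3.5 (i), $Z_n'$ satisfies (L) with $\Psi_\sigma^*$.

Since $\zeta\Theta\in C$, we have
\[
S_n'\in T_n'(Ky_n)-N_n'(Ky_n)\mu+C .
\]
By (3.1), $\PP(N_n'(Ky_n)\ge(\log n)^2)$ is negligible. The function $G$ of Lemma 3.5 satisfies $G(w+z)\le G(w)$ for $z\in C$. Hence $G_{2\epsilon}(Z_n')\le G_\epsilon(T_n'(Ky_n)/b_n)$ outside an event of negligible probability. Lemma 3.5 (ii) gives $\PP(G_{2\epsilon}(Z_n')\ge a)\le n^{-a+\alpha_K+o(1)}$. Letting $K\to\infty$, we see that $Z_n'$ satisfies (U) with $G$.

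Now take $X=X'+X''$, which satisfies (1.1). By independence, (L) holds with $\Psi_\sigma^*\oplus H$. By Lemma 3.2, (U) holds with $G\oplus H$. These two functions coincide, because $H(x+z)\le H(x)$ for $z\in C$. They equal $I$, which is l.s.c.

{\it Uniqueness.} From (2.3), $I(\lambda x)=\min_w(\lambda^{p'}\Psi_\sigma^*(w)+H(x-w))\le H(x)$. The bound $\Psi_\sigma(\theta)\le\sigma(\Sph)|\theta|^p$ gives $\Psi_\sigma^*(w)\ge c|w|^{p'}$ for some $c>0$. As $H$ is l.s.c., it follows that $I(\lambda x)\to H(x)$. If $C$ contains no line, Lemma 3.7 then determines $\nu_\sigma$, and hence $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem 2.4]
Assume (1.1) and the ELDP, and let $F$ be closed with $0\notin F$. Let $x_+$ and $x_-$ be the points of $F$ nearest to the origin on the two sides, omitting one that does not exist. For small $\epsilon$, monotonicity along rays gives
\[
\inf_{F^\epsilon}I\ge\min\{I(x_+-\epsilon),\,I(x_-+\epsilon)\}.
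\]
By lower semicontinuity the right side tends to $\inf_FI$. So the classical upper bound holds for $F$. It is trivial when $0\in F$.

The class $\mathcal H(\RR)$ consists of the functions in (i), so Theorem 2.1 settles the case $p\le1$. For $1<p<2$, apply Theorem 2.3 with $H$ as in (i). If $a_+$ and $a_-$ are both positive or both zero, or if $\sigma=0$, then $I=H$. Up to reflection, the remaining case is $a_+=0<a_-=a$, with $\sigma$ a mass $c>0$ at the point $1$. Then $\Psi_\sigma^*(w)=\infty$ for $w>0$, and
\[
\Psi_\sigma^*(w)=\kappa|w|^{p'}\quad(w\le0),\qquad\kappa=(p-1)(p^pc)^{-1/(p-1)}.
\]
Thus (2.3) is (2.5), and $\kappa$ ranges over $(0,\infty)$ with $c$. Finally, (2.4) with $A=(1,\infty)$ gives
\[
t^p(\log t)^{p-1}\,\PP(X>t)\to\frac{c}{p^p\,\Gamma(-p)}=\frac{((p-1)/\kappa)^{p-1}}{p^{2p}\,\Gamma(-p)}.\qedhere
\]
\end{proof}

\vskip 0.3cm

\noindent{\bf References}

\begin{enumerate}

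\item Bahadur, R. R., Zabell, S. L.: Large deviations of the sample mean in general vector spaces. Ann. Probab. {\bf 7}, 587--621 (1979).

\item von Bahr, B., Esseen, C.-G.: Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist. {\bf 36}, 299--303 (1965).

\item Bazhba, M., Blanchet, J., Rhee, C.-H., Zwart, B.: Sample path large deviations for L\'evy processes and random walks with Weibull increments. Ann. Appl. Probab. {\bf 30}, 2695--2739 (2020).

\item Bingham, N. H., Goldie, C. M., Teugels, J. L.: Regular Variation. Cambridge University Press, Cambridge (1987).

\item Borovkov, A. A., Mogul'skii, A. A.: On large deviation principles in metric spaces. Siberian Math. J. {\bf 51}, 989--1003 (2010).

\item Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist. {\bf 23}, 493--507 (1952).

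\item Cram\'er, H.: Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. Actualit\'es Sci. Indust. {\bf 736}, 5--23 (1938).

\item Das, B., Fasen-Hartmann, V.: Aggregating heavy-tailed random vectors: from finite sums to L\'evy processes. arXiv:2301.10423 (2023).

\item Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd ed. Springer, New York (1998).

\item Denisov, D., Dieker, A. B., Shneer, V.: Large deviations for random walks under subexponentiality: the big-jump domain. Ann. Probab. {\bf 36}, 1946--1991 (2008).

\item Gantert, N.: A note on logarithmic tail asymptotics and mixing. Statist. Probab. Lett. {\bf 49}, 113--118 (2000).

\item Gantert, N., Prochno, J., Tuchel, P.: Large deviations for sums of multivariate stretched-exponential random variables: the few-big-jumps principle. arXiv:2602.01168 (2026).

\item Hu, Y. J., Nyrhinen, H.: Large deviations view points for heavy-tailed random walks. J. Theoret. Probab. {\bf 17}, 761--768 (2004).

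\item Hult, H., Lindskog, F., Mikosch, T., Samorodnitsky, G.: Functional large deviations for multivariate regularly varying random walks. Ann. Appl. Probab. {\bf 15}, 2651--2680 (2005).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer, Berlin (1991).

\item Li, D., Miao, Y.: A supplement to the laws of large numbers and the large deviations. arXiv:2007.05150 (2020).

\item Rhee, C.-H., Blanchet, J., Zwart, B.: Sample path large deviations for L\'evy processes and random walks with regularly varying increments. Ann. Probab. {\bf 47}, 3551--3605 (2019).

\item Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton (1970).

\item Zapata, J. M.: Logarithmic large deviations for heavy-tailed randomly stopped sums. arXiv:2606.16487 (2026).

\item Zolotarev, V. M.: One-Dimensional Stable Distributions. American Mathematical Society, Providence (1986).

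\end{enumerate}

\end{document}
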